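# Single-Snapshot Texture Estimation in Large Dimension for Compound-Gaussian Noise with Unknown Toeplitz or Sum-of-Kronecker Scatter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model order selection in compound-Gaussian noise has to cancel the textures, and usually does so through an estimate of the scatter matrix. This paper shows that, for two standard array models, no such estimate is needed. One noise snapshot is arranged in a square matrix, and the determinant of this matrix gives its texture, up to a factor common to all snapshots. For every positive definite $m\times m$ Toeplitz scatter matrix, the logarithm of the estimate has variance at most $2\pi^2/(3m)$, whereas the Cramér–Rao bound with known scatter is $1/m$. For $n\times n$ snapshots whose scatter is any positive definite sum of Kronecker products of positive semidefinite $n\times n$ matrices, the relative error is $O(n^{-1/10})$ in probability. Neither bound depends on the condition number, the textures or the number of terms. The second one comes from a concentration inequality for the log-determinant of any almost surely invertible sum of rank-one matrices with independent complex Gaussian coefficients. Its exponent is not claimed to be optimal. With polynomially many snapshots and sources of bounded signal-to-noise ratio, the eigenvalues used for order selection are then asymptotically those obtained with known textures.**

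## I. INTRODUCTION

In radar and in hyperspectral imaging, the noise is often a correlated Gaussian vector multiplied by a scale, the texture, which changes between snapshots. A large texture creates an eigenvalue that looks like a source, so the textures must be cancelled before the sources are counted. Dividing each snapshot by its power does not achieve this in general [3]: when one interferer dominates, the power fluctuates like a single exponential variable, however large the array. The M-estimators of Maronna and Tyler [4], [5] use a Mahalanobis distance instead, and their weights do follow the textures in large dimension [6]. They require more snapshots than sensors.

Structure is the usual remedy [7]. Terreaux, Ovarlez and Pascal [1] assume a Toeplitz scatter matrix with absolutely summable coefficients, whiten the data as in [8], and threshold the eigenvalues of an M-estimator. The recent extension [2] keeps the summability assumption. Tian and Yao [9] allow a power-law peak in a spectrum that is bounded below, with textures of at most logarithmic size. In all these works the number of snapshots grows and the spectrum is restricted. From a single record, the classical scale estimate is the geometric mean of the periodogram [10], but leakage from one strong spectral line makes it fluctuate as much as the power. It is therefore natural to ask whether structure alone reveals the textures.

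This article shows that it does, by means of a determinant. The property used is that the noise is a superposition of independent contributions, each of which has rank one when written as a matrix. This holds for stationary noise on a uniform line array. It also holds for the usual space-time model of clutter, jammers and thermal noise [11], even with unknown geometry and calibration.

The estimator leads to a question of Random Matrix Theory. Concentration of Gaussian determinants has been studied for independent entries, in connection with the permanent [12], [13]. Here the entries are dependent, the number of contributions is unlimited, and no lower bound on the covariance is available. We know of no earlier concentration result in this generality. Our proof regularizes the determinant by the capacity of Gurvits [14], which Mai and Speicher [15] have related to determinants in free probability. The second derivative of the capacity is a standard computation in the setting of Kempf and Ness [16]. The main new step is a lower bound on that derivative (Lemma 2).

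Section II gives the model and proves the two main theorems. Section III treats the presence of sources, model order selection and lower bounds.

*Notation:* $A^H$ is the Hermitian transpose, $\|\cdot\|$ the Euclidean or Frobenius norm, $[A,B]=AB-BA$, and $\preceq$ the positive semidefinite order. $K_0$ denotes an absolute constant, and $a\lesssim b$ means $a\le K_0b$. The Wirtinger derivatives are $\partial$ and $\bar\partial$.

## II. THEORETICAL ASPECTS

### A. Model and Assumption

We observe
$$y_i=f_i+\sqrt{\tau_i}\,C^{1/2}x_i\in\mathbb C^m,\qquad i=1,\dots,N. \tag{1}$$
The $x_i$ are independent $\mathcal{CN}(0,I_m)$ vectors, and the textures $\tau_i>0$ are arbitrary. The signal $f_i$ is zero under $H_0$. Under $H_1$ it is a deterministic combination of $p$ steering vectors. Random textures and signals that are independent of the $x_i$ are covered by conditioning. Since $C$ can be rescaled, the textures are defined only up to a common factor.

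Let $\mathcal H:\mathbb C^m\to\mathbb C^{n\times n}$ be a known linear map whose range contains an invertible matrix.

**Assumption.** *The unknown matrix $C$ is positive definite and equals $\sum_{l=1}^qv_lv_l^H$, where each $X_l=\mathcal H(v_l)$ has rank at most one.*

There are two main examples.

- *Toeplitz model.* Take $n=\lceil m/2\rceil$ and the Hankel matrix $\mathcal H(y)=(y_{j+k})_{0\le j,k<n}$. By the Carathéodory–Fejér theorem [17], every positive definite Toeplitz matrix has such a decomposition, with $q=m$ and each $v_l$ proportional to a plane wave $(e^{\mathrm ij\omega_l})_j$. The Hankel matrix of a plane wave has rank one.
- *Sum-of-Kronecker model.* Take $m=n^2$ and let $\mathcal H$ reshape the snapshot, for instance as sensors by pulses. Diagonalizing the factors shows that every positive definite $C=\sum_kA_k\otimes B_k$, with $n\times n$ matrices $A_k,B_k\succeq0$, satisfies the Assumption.

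The proposed estimator is
$$\hat\tau_i=|\det\mathcal H(y_i)|^{2/n}. \tag{2}$$
Under $H_0$, the variables $\log(\hat\tau_i/\tau_i)$ are independent copies of $L/n$, where
$$L=\log|\det H|^2,\qquad H=\sum_{l=1}^qg_lX_l, \tag{3}$$
and the $g_l$ are independent $\mathcal{CN}(0,1)$ variables. If the speckle is uniform on a sphere, as in [1], the estimate is multiplied by a constant and by a further factor $1+O_P(m^{-1/2})$.

In the rest of this section, the $X_l$ are **any rank-one matrices for which $\det H$ is not identically zero**.

### B. Toeplitz Scatter

**Theorem 1 (Bound in terms of the number of contributions).** *We have $\operatorname{Var}L\le\pi^2q/6$ and, for $u\ge1$,*
$$\mathbb P\big(|L-\mathbb EL|>K_0(\sqrt{qu}+u)\big)\le e^{-u}. \tag{4}$$
*In particular, under $H_0$ and for every positive definite Toeplitz $C$, $\log(\hat\tau_i/\hat\tau_j)$ is unbiased for $\log(\tau_i/\tau_j)$, and*
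$$\operatorname{Var}\log\hat\tau_i\le\frac{2\pi^2}{3m}.$$

*Proof.* As the logarithm of a nonzero polynomial in Gaussian variables, $L$ is square integrable. Since $X_l$ has rank one, $\det H$ is affine in $g_l$. With the other variables fixed, $L$ is thus either constant or a constant plus $\log|g_l-\zeta|^2$.

The variable $|g_l-\zeta|^2$ has a Gamma law of shape $1+J$, where $J$ is Poisson with mean $|\zeta|^2$. Hence
$$\operatorname{Var}\log|g_l-\zeta|^2=\frac{\pi^2}6-\mathbb E\sum_{k=1}^Jk^{-2}+\operatorname{Var}\sum_{k=1}^Jk^{-1}.$$
By the Poisson Poincaré inequality, the last term is at most
$$|\zeta|^2\,\mathbb E(1+J)^{-2}=\mathbb E[J^{-1};J\ge1]\le\mathbb P(J\ge1).$$
The whole variance is therefore at most $\pi^2/6$, and the Efron–Stein inequality [18] gives the first claim.

The moments of order $\pm1$ of $|g_l-\zeta|/(1+|\zeta|)$ are bounded uniformly in $\zeta$. So $\mathbb E_l\exp(|L-\mathbb E_lL|/2)\lesssim1$, where $\mathbb E_l$ integrates over $g_l$. By Jensen's inequality, the $q$ increments of the Doob martingale of $L$ satisfy the same conditional bound. Bernstein's inequality gives (4). Finally, take $q=m$ and $n\ge m/2$. □

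### C. Any Number of Contributions

Theorem 1 gives consistency only if $q=o(n^2)$. In the sum-of-Kronecker model, positive definiteness already forces $q\ge n^2$. Being affine in each variable is then not enough: as $q\to\infty$, the normalized elementary symmetric polynomial of degree $n$ tends in law to $g^n$, whose logarithm has fluctuations of order $n$. The next theorem shows that a determinant cannot behave in this way.

**Theorem 2 (Bound independent of the number of contributions).** *There is a number $\mu$, depending only on the $X_l$, such that for all $u\ge1$,*
$$\mathbb P\big(|L-\mu|>K_0\,u^{3/2}n^{9/10}\big)\le e^{-u}. \tag{5}$$
*Hence, under $H_0$, $\hat\tau_i/(e^{\mu/n}\tau_i)=1+O_P(n^{-1/10})$, uniformly over all $C$ satisfying the Assumption.*

It suffices to treat the case where the $X_l$ span $\mathbb C^{n\times n}$, which we assume from now on. Indeed, add to the family the $n^2$ matrix units multiplied by $\varepsilon$. As $\varepsilon\to0$, the corresponding $L_\varepsilon$ tends almost surely to $L$. By (5) with $u=1$, the centers $\mu_\varepsilon$ stay bounded, and (5) passes to the limit along a subsequence.

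Call a family $(Z,X_1,\dots,X_q)$ *balanced* if
$$ZZ^H+\sum_lX_lX_l^H=Z^HZ+\sum_lX_l^HX_l=I_n.$$
For such a family, define the Hermitian form
$$Q(W)=\min_{\alpha,\beta\in\mathbb C^{n\times n}}\Big\{\|W-\alpha Z+Z\beta\|^2+\sum_l\|\alpha X_l-X_l\beta\|^2\Big\} \tag{6}$$
and the numbers
$$d=\sum_l\|X_l\|^2\le n,\qquad S=\sum_lQ(X_l)\le d.$$

For $s>0$ and any $Z\in\mathbb C^{n\times n}$, the regularized log-determinant is
$$V_s(Z)=\inf_{P,R\succ0}\Big\{\operatorname{tr}(PZRZ^H)+s\sum_l\operatorname{tr}(PX_lRX_l^H)-\log\det(PR)-n\Big\}. \tag{7}$$
This is the logarithm of the capacity [14] of $(Z,\sqrt sX_1,\dots,\sqrt sX_q)$.

**Lemma 1 (Derivatives of $V_s$).** *The function $V_s(Z)$ is smooth in $(s,Z)$, is convex in $\log s$, and decreases to $V_0(Z)=\log|\det Z|^2$ as $s\downarrow0$. The infimum (7) is attained. At a minimizer, the family*
$$\tilde Z=P^{1/2}ZR^{1/2},\qquad\tilde X_l=\sqrt s\,P^{1/2}X_lR^{1/2}$$
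*is balanced. With $d$ and $Q$ computed from this family, we have, at $z=0$,*
$$s\frac{\partial V_s}{\partial s}=d,\qquad\partial_zV_s(Z+zX_l)=\frac{\operatorname{tr}(\tilde Z^H\tilde X_l)}{\sqrt s},\qquad\partial_z\bar\partial_zV_s(Z+zX_l)=\frac{Q(\tilde X_l)}s. \tag{8}$$

*Proof.* Since the $X_l$ span, the sum in (7) is at least a positive multiple of $\operatorname{tr}P\operatorname{tr}R$. Under the harmless normalization $\det P=\det R$, the objective therefore has compact sublevel sets.

Any two points are joined by a curve $(P^{1/2}e^{t\alpha}P^{1/2},R^{1/2}e^{t\beta}R^{1/2})$ with $\alpha,\beta$ Hermitian. Along it, the objective is an affine function of $t$ plus a nonnegative combination of exponentials. Its second derivative vanishes only if $\alpha=-\beta$ is scalar. The normalized minimizer is thus unique and nondegenerate, and the implicit function theorem gives smoothness. Letting $\log s$ vary linearly along the curve proves convexity in $\log s$. At $s=0$ the infimum is $\log|\det Z|^2$, which gives the limit.

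Stationarity is the balance condition. The first two formulas in (8) follow by differentiating at the minimizer.

For the third formula, put $v=(\tilde Z,\tilde X_1,\dots,\tilde X_q)$. Let a Hermitian pair $\xi=(\alpha,\beta)$ act on each component by $X\mapsto\alpha X+X\beta$. When $v$ is replaced by $v+w$, the objective is, up to a constant,
$$\langle v+w,e^\xi(v+w)\rangle-\operatorname{tr}\alpha-\operatorname{tr}\beta.$$
Its second-order part is $\|w\|^2+2\operatorname{Re}\langle w,\xi v\rangle+\frac12\|\xi v\|^2$. The minimum over $\xi$ is $\|w\|^2-2\|\Pi w\|^2$, where $\Pi$ is the real orthogonal projection onto $\mathcal V=\{\xi v\}$.

Balance gives $\langle v,[\xi,\xi']v\rangle=\operatorname{tr}[\alpha,\alpha']-\operatorname{tr}[\beta,\beta']=0$, so $\mathcal V$ and $\mathrm i\mathcal V$ are orthogonal as real spaces. Averaging the second-order parts for $w$ and $\mathrm iw$ therefore gives the squared distance from $w$ to $\mathcal V+\mathrm i\mathcal V$. For $w=(\tilde X_l/\sqrt s,0,\dots,0)$, this is $Q(\tilde X_l)/s$. □

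The next lemma says that wherever the regularization has a large effect, $V_s$ has a large Laplacian.

**Lemma 2 (Lower bound on the Laplacian).** *Let $(Z,X_1,\dots,X_q)$ be balanced, with $Z$ invertible and with rank-one $X_l$ that span $\mathbb C^{n\times n}$. Then*
$$S\gtrsim n\,(d/n)^8.$$

*Proof.* After multiplication by unitary matrices on both sides,
$$Z=\operatorname{diag}\big(\sqrt{1-\delta_i}\big),\qquad\sum_lX_lX_l^H=\sum_lX_l^HX_l=\Delta=\operatorname{diag}(\delta_i),$$
with $0<\delta_i<1$. Write $X_l=\sqrt{w_l}\,a_lb_l^H$ with unit vectors $a_l,b_l$. Set
$$\theta=d/n,\qquad I=\{i:\delta_i\ge\theta/10\},\qquad\mathcal N(W)=\sum_{i,j\in I}|W_{ij}|^2.$$
Then
$$\sum_l\mathcal N(X_l)\ge d-2\sum_{i\notin I}\delta_i\ge0.8\,d. \tag{9}$$
We bound $\mathcal N$ in terms of $Q$ in two ways.

*Step 1: a bound outside $4n$ directions.* Consider the forms
$$\mathcal C(\alpha,\beta)=\sum_{i,j}\big(\delta_j|\alpha_{ij}|^2+\delta_i|\beta_{ij}|^2\big),\qquad\mathcal D(\alpha,\beta)=\sum_lw_l\big(|a_l^H\alpha a_l|^2+|b_l^H\beta b_l|^2\big).$$
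Expanding the squares gives $\sum_l\|\alpha X_l-X_l\beta\|^2\ge\mathcal C-\mathcal D$. The trace of $\mathcal D$ relative to $\mathcal C$ is
$$\sum_lw_l\big(a_l^H\Delta^{-1}a_l+b_l^H\Delta^{-1}b_l\big)=2n,$$
a bound of the same kind as the realignment criterion [19]. Hence $\mathcal D\le\mathcal C/2$ on a subspace of codimension at most $4n$.

The minimizer in (6) can be chosen linear in $W$. When it lies in that subspace, $Q(W)\ge\|W-\alpha Z+Z\beta\|^2+\mathcal C/2$. Estimating entry by entry, we obtain
$$\mathcal N(W)\le60\,Q(W)/\theta \tag{10}$$
for all $W$ in a subspace of codimension at most $4n$.

*Step 2: a commutator equation.* Let $A$ and $B$ be the $n\times q$ matrices with columns $\sqrt{w_l}a_l$ and $\sqrt{w_l}b_l$. Since $AA^H=BB^H=\Delta$, there are orthonormal bases $(\hat a_i)$ and $(\hat b_i)$ of $\mathbb C^q$ such that the $i$-th rows of $A$ and $B$ are $\sqrt{\delta_i}\hat a_i^H$ and $\sqrt{\delta_i}\hat b_i^H$. Thus
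$$K:=B^HZ^{-1}A=\sum_i\rho_i\hat b_i\hat a_i^H,\qquad\rho_i=\frac{\delta_i}{\sqrt{1-\delta_i}},$$
where $\delta_i=\rho_i=0$ for $i>n$.

Fix $z\in\mathbb C^q$. Put $D=\operatorname{diag}(z_l/\sqrt{w_l})$ and $W=\sum_lz_lX_l=ADB^H$. Let $(\alpha,\beta)$ attain $Q(W)$, and put $\Lambda=\operatorname{diag}(a_l^H\alpha a_l)$. Define
$$E_0=W-\alpha Z+Z\beta,\qquad E_1=\alpha A-A\Lambda,\qquad E_2=B^H\beta-\Lambda B^H.$$
Because $(\alpha-\Lambda_{ll})a_l$ is orthogonal to $a_l$, we have
$$\|E_0\|^2+\|E_1\|^2+\|E_2\|^2=Q(W).$$
Multiplying the definition of $E_0$ by $B^HZ^{-1}$ on the left and by $Z^{-1}A$ on the right gives
$$[\Lambda,K]+KDK=B^HZ^{-1}E_1-E_2Z^{-1}A+B^HZ^{-1}E_0Z^{-1}A. \tag{11}$$

For $1\le i,j\le q$, let $T_{ij}=\hat a_i^H\Lambda\hat a_j$, $T'_{ij}=\hat b_i^H\Lambda\hat b_j$ and $F_{ij}=\hat a_i^HD\hat b_j$. Put
$$U_{ij}=T'_{ij}\rho_j-\rho_iT_{ij},\qquad U'_{ij}=T_{ij}\rho_j-\rho_iT'_{ij},\qquad G_{ij}=\rho_iF_{ij}\rho_j.$$
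In the bases $(\hat b_i)$ and $(\hat a_j)$, the left side of (11) has the matrix $E=U+G$.

*Step 3: weights.* Fix $0<\eta\le\theta/10$. Let $h_i(t)=(\rho_i^2+\eta^2+t)^{-1}$, and let $d\nu=t^{-2/3}dt$ on $(0,1)$. Define
$$\chi_i=\int h_i\,d\nu,\qquad\gamma_{ij}=\int h_ih_j\,d\nu,\qquad\sigma_{ij}=\int(\eta^2+t)h_ih_j\,d\nu,$$
and the norm $\|M\|_\gamma^2=\sum_{i,j}\gamma_{ij}|M_{ij}|^2$. Then
$$\chi_j=\rho_i^2\gamma_{ij}+\sigma_{ij},\qquad\chi_j\lesssim\eta^{-4/3}. \tag{12}$$

The ratio $\int th_ih_j\,d\nu/\int h_ih_j\,d\nu$ increases if both integrals are extended to $(0,\infty)$. Put $a=\rho_i^2+\eta^2$ and $b=\rho_j^2+\eta^2$. Since $\int_0^\infty t^{-2/3}(a+t)^{-1}dt$ is proportional to $a^{-2/3}$, partial fractions show that the extended ratio is
$$\frac{(ab)^{2/3}}{a^{1/3}+b^{1/3}}\le\frac{\sqrt{ab}}2.$$
With $\zeta_{ij}=\eta(\rho_i+\rho_j+3\eta)/2$, it follows that
$$\sigma_{ij}\le\gamma_{ij}\big(\tfrac12\rho_i\rho_j+\zeta_{ij}\big),\qquad\gamma_{ij}\zeta_{ij}^2\lesssim\eta^2\max(\chi_i,\chi_j)\lesssim\eta^{2/3}. \tag{13}$$

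Let $r_i=\delta_i/(1-\delta_i)$. Considering $\delta_i\ge\eta$ and $\delta_i<\eta$ separately gives $r_ih_i\le2/\eta$. Hence $\gamma_{ij}(r_i+r_j+r_ir_j)\lesssim\eta^{-7/3}$. In our bases, the three terms on the right of (11) are the entries of $E_1$, $E_2$ and $E_0$ multiplied by $\sqrt{r_i}$, $\sqrt{r_j}$ and $\sqrt{r_ir_j}$. Therefore
$$\|E\|_\gamma^2\lesssim\eta^{-7/3}Q(W). \tag{14}$$

*Step 4: two identities.* By (12),
$$\gamma_{ij}\big(|U_{ij}|^2-|U'_{ij}|^2\big)=(\chi_i-\chi_j)\big(|T'_{ij}|^2-|T_{ij}|^2\big).$$
The matrices $T$ and $T'$ are normal, so each row has the norm of the corresponding column. Summing over $i,j$ gives
$$\|U'\|_\gamma=\|U\|_\gamma. \tag{15}$$
This is a weighted form of Fuglede's identity in Hilbert–Schmidt norm [20].

Next, let $\Phi=\sum_i\rho_i\chi_i\hat a_i\hat b_i^H$. Again by (12),
$$\hat a_i^H[\Lambda,\Phi]\hat b_j=\sigma_{ij}U'_{ij}-\rho_i\rho_j\gamma_{ij}U_{ij}.$$
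The diagonal matrices $D^H$ and $\Lambda$ commute, so $\operatorname{tr}(D^H[\Lambda,\Phi])=0$. In other words,
$$\sum_{i,j}\gamma_{ij}\overline{G_{ij}}\,U_{ij}=\sum_{i,j}\sigma_{ij}\overline{F_{ij}}\,U'_{ij}. \tag{16}$$

Note that $U'_{ij}=0$ if both indices exceed $n$. Put $\pi_l=\sum_{i\le n}(|\hat a_i(l)|^2+|\hat b_i(l)|^2)$, so that $\sum_l\pi_l=2n$. By (13),
$$\Omega^2:=\sum_{\min(i,j)\le n}\gamma_{ij}\zeta_{ij}^2|F_{ij}|^2\lesssim\eta^{2/3}\sum_l\frac{\pi_l|z_l|^2}{w_l}.$$
Substitute $U=E-G$ in (16), and use (13), (15) and the Cauchy–Schwarz inequality:
$$\|G\|_\gamma^2\le\|G\|_\gamma\|E\|_\gamma+\big(\tfrac12\|G\|_\gamma+\Omega\big)\big(\|G\|_\gamma+\|E\|_\gamma\big).$$
Thus $\|G\|_\gamma\lesssim\|E\|_\gamma+\Omega$.

For $i,j\in I$ and $t\le\min(\delta_i,\delta_j)^2$, both $\rho_i^2h_i$ and $\rho_j^2h_j$ are at least $1/3$. So
$$\rho_i^2\rho_j^2\gamma_{ij}\ge\tfrac13\min(\delta_i,\delta_j)^{2/3}\ge\tfrac13\delta_i\delta_j.$$
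As $W_{ij}=\sqrt{\delta_i\delta_j}F_{ij}$, we get $\mathcal N(W)\le3\|G\|_\gamma^2$. With (14), this proves, for every $z$,
$$\mathcal N(W)\lesssim\eta^{2/3}\sum_l\frac{\pi_l|z_l|^2}{w_l}+\eta^{-7/3}Q(W). \tag{17}$$

*Step 5: conclusion.* Let $\mathcal J=\{l:\pi_l\le20w_l/\theta\}$. The other indices satisfy $\sum_{l\notin\mathcal J}w_l\le d/10$. By (9), $\sum_{l\in\mathcal J}\mathcal N(X_l)\ge0.7\,n\theta$.

This sum is the trace of the form $z\mapsto\mathcal N(\sum_lz_lX_l)$ on $\mathbb C^{\mathcal J}$. The corresponding trace for $Q$ is at most $S$. Choose an orthonormal basis of $\mathbb C^{\mathcal J}$ in which all but at most $4n$ vectors satisfy (10), and apply (17) to the others. We obtain
$$n\theta\lesssim n\eta^{2/3}/\theta+\eta^{-7/3}S.$$
Take $\eta=\varepsilon\theta^3$, with $\varepsilon$ a small absolute constant. The first term on the right is absorbed, and $S\gtrsim n\theta^8$. □

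*Proof of Theorem 2.* Evaluate $V_s$ at $Z=H$, which is almost surely invertible. Write $d_s$ and $S_s$ for the quantities attached to the balanced family of Lemma 1.

The matrix $\tilde Z$ is a contraction and $\tilde X_l$ has rank one, so $|\operatorname{tr}(\tilde Z^H\tilde X_l)|\le\|\tilde X_l\|$. By (8), $V_s$ is a $2\sqrt{n/s}$-Lipschitz function of $(g_l)$. Gaussian integration by parts gives
$$\frac{\mathbb ES_s}s=\mathbb E\sum_l\partial_{g_l}\bar\partial_{g_l}V_s=\mathbb E\sum_lg_l\,\partial_{g_l}V_s=\mathbb E\|\tilde Z\|^2\le n.$$
Lemma 2 and Jensen's inequality yield $\mathbb Ed_s\lesssim ns^{1/8}$. Consequently, for every $s>0$,
$$\mathbb E(V_s-L)=\int_0^s\mathbb Ed_t\,\frac{dt}t\lesssim ns^{1/8}. \tag{18}$$

Take $s=n^{-4/5}$, so that $ns^{1/8}=\sqrt{n/s}=n^{9/10}$. Put $\mu=\mathbb EV_s$ and $s_0=se^{-8u}$. Convexity in $\log s$ gives
$$0\le V_s-L\le8u\,(V_{es}-V_s)+(V_{s_0}-L). \tag{19}$$
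By Gaussian concentration [18], $V_s$ and $V_{es}$ are within $2\sqrt u\,n^{9/10}$ of their means, except with probability $4e^{-u}$. By (18), these means differ by $O(n^{9/10})$. By (18) and Markov's inequality, $V_{s_0}-L\lesssim n^{9/10}$, except with probability $e^{-u}$. Inserting these bounds in (19) and replacing $u$ by $u+2$ proves (5). □

## III. RESULTS FOR MODEL ORDER SELECTION AND LIMITS

By Theorems 1 and 2, there is $\kappa>0$, depending only on $C$, such that under $H_0$,
$$\mathbb P\Big(\Big|\log\frac{\hat\tau_i}{\kappa\tau_i}\Big|>\varepsilon(u)\Big)\le e^{-u},\qquad u\ge1. \tag{20}$$
One may take $\varepsilon(u)=K_0(\sqrt{u/m}+u/m)$ in the Toeplitz model, and $\varepsilon(u)=K_0u^{3/2}n^{-1/10}$ under the Assumption in general.

### A. Behavior in the presence of sources

Let $\mathrm{SNR}_i=f_i^HC^{-1}f_i/\tau_i$.

**Proposition 1.** *Under the Assumption, let $u\ge1$.*

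*(a) With probability at least $1-e^{-u}$, $|\log(\hat\tau_i/\kappa\tau_i)|\le\varepsilon(2u+2\,\mathrm{SNR}_i)$.*

*(b) Suppose that $\mathcal H(f_i)$ has rank at most $p$, as it does for $p$ plane waves in the Toeplitz model. With probability at least $1-2e^{-u}$,*
$$\Big|\log\frac{\hat\tau_i}{\kappa\tau_i}\Big|\le\varepsilon(2u+2)+K_0\frac pn\big(u+\log(1+\mathrm{SNR}_i)\big).$$

*Proof.* (a) The likelihood ratio of $y_i$ with respect to its law under $H_0$ has second moment $e^{2\mathrm{SNR}_i}$. Apply (20) and the Cauchy–Schwarz inequality.

(b) The polynomial $\psi(z)=\det\mathcal H(zf_i+\sqrt{\tau_i}C^{1/2}x_i)$ has degree at most $p$. Let $z_k$ be its roots, let $\varphi$ be an independent uniform phase, and put $r=(1+\mathrm{SNR}_i)^{-1/2}$. By circular symmetry, $|\psi(e^{\mathrm i\varphi})|$ has the law of $|\psi(1)|$. Part (a) applies to $\psi(re^{\mathrm i\varphi})$, with a signal-to-noise ratio at most one.

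For $\varrho\in\{r,1\}$, the variables $\log\big(|\varrho e^{\mathrm i\varphi}-z_k|/\max(\varrho,|z_k|)\big)$ have a uniformly bounded exponential moment. By convexity, so does the average of their absolute values. Also, $\max(1,|z_k|)/\max(r,|z_k|)$ lies in $[1,1/r]$. Hence, except with probability $e^{-u}$,
$$\big|\log|\psi(e^{\mathrm i\varphi})/\psi(re^{\mathrm i\varphi})|\big|\lesssim p\,\big(u+\log(1/r)\big).\qquad\square$$

In the Toeplitz model, the estimator therefore tolerates any signal with $\mathrm{SNR}_i=o(m)$. It also tolerates a fixed number of plane waves with $\mathrm{SNR}_i=e^{o(m)}$.

### B. Estimation of the number of sources

Define
$$\hat\Sigma=\frac1N\sum_{i=1}^N\frac{y_iy_i^H}{\hat\tau_i},\qquad\Sigma_0=\frac1N\sum_{i=1}^N\frac{y_iy_i^H}{\tau_i}.$$
The matrix $\Sigma_0$ uses the true textures. It is the sample covariance matrix of the signals $f_i/\sqrt{\tau_i}$ in Gaussian noise. Let $\mathcal T$ be a linear map that preserves positive semidefiniteness, with $\mathcal T(\Sigma_0)\succ0$. The biased Toeplitz averaging used for whitening in [1] is such a map.

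**Corollary 1 (Reduction to Gaussian noise).** *Under the Assumption, let $n\ge3$ and $\varepsilon_N=\varepsilon(2\log(nN)+2\max_i\mathrm{SNR}_i)$. With probability at least $1-1/n$,*
$$e^{-\varepsilon_N}\Sigma_0\preceq\kappa\hat\Sigma\preceq e^{\varepsilon_N}\Sigma_0,$$
*and the ordered eigenvalues of $\mathcal T(\hat\Sigma)^{-1}\hat\Sigma$ and $\mathcal T(\Sigma_0)^{-1}\Sigma_0$ agree within a factor $e^{2\varepsilon_N}$.*

*Proof.* Apply Proposition 1(a) with $u=\log(nN)$ to every snapshot. The map $\mathcal T$ preserves the resulting inequalities, and the min-max principle gives the last claim. □

We have $\varepsilon_N\to0$ when $\log N+\max_i\mathrm{SNR}_i$ is $o(m)$ in the Toeplitz model, or $o(n^{1/15})$ in general. A threshold on these eigenvalues then selects the same order as with known textures, unless an eigenvalue lies within the factor $e^{2\varepsilon_N}$ of the threshold. This requires neither $N>m$ nor any moment of the textures. The corollary does not assert that a given $\mathcal T$ whitens an ill-conditioned $C$. It reduces that question to the Gaussian case.

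### C. Behavior of the eigenvalues for two snapshots

Theorem 2 also extends the spherical law, known for matrices with independent identically distributed entries [21], to all the ensembles (3).

**Corollary 2 (Spherical law).** *Let $H_1,H_2$ be independent copies of (3). As $n\to\infty$, the empirical distribution of the roots of $\det(H_1-zH_2)$ converges weakly, in probability, to the density $\pi^{-1}(1+|z|^2)^{-2}$.*

*Proof.* The matrix $H_1-zH_2$ has the law of $\sqrt{1+|z|^2}\,H$. Integrating (5) gives, for every $z$,
$$\mathbb E\Big|\frac1n\log|\det(H_1-zH_2)|^2-\log(1+|z|^2)-\frac\mu n\Big|\lesssim n^{-1/10}.$$
Applying $\pi^{-1}\partial\bar\partial$ to the first two terms gives the empirical distribution and the stated density. Integration against smooth compactly supported functions completes the proof. □

### D. Lower bounds

The rate of Theorem 1 is optimal in the Toeplitz model, and some structure is necessary.

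**Proposition 2.** *Let $N=2$ and $m\ge2$, and consider any estimator of $\log(\tau_1/\tau_2)$ under $H_0$.*

*(a) Even if $C=I_m$ is known, there are textures for which the error is at least $1/(2\sqrt m)$ with probability at least $1/4$.*

*(b) There are textures and an unstructured $C\succ0$ for which the error is at least $1/2$ with probability at least $1/K_0$.*

*Proof.* Both parts use Le Cam's two-point argument with $\tau_2=1$.

(a) Compare $\tau_1=1$ with $\tau_1=e^{1/\sqrt m}$. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$.

(b) Compare $\tau_1=1$ with $\tau_1=e$. Draw $C$ as a Haar-distributed unitary conjugate of $\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon)$. By unitary invariance, the $2\times2$ Gram matrix of the snapshots is sufficient. As $\varepsilon\to0$, it converges in total variation to a complex Wishart matrix with two degrees of freedom and scale $\operatorname{diag}(\tau_1,1)$. The two limiting laws have positive densities and do not depend on $m$. Their total variation distance is thus an absolute constant smaller than one. □

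## IV. CONCLUSION AND PERSPECTIVES

When compound-Gaussian noise is made of independent rank-one contributions, the determinant of one snapshot measures its texture up to a common factor, whatever the strengths and the number of the contributions. For Toeplitz scatter, the variance is within a factor $2\pi^2/3$ of the bound for known scatter. Under the signal conditions of Section III, the textures can thus be cancelled before any covariance estimation, and model order selection reduces to its Gaussian form.

The best exponent in Theorem 2 remains open. Diagonal matrices show that $L$ can have fluctuations of order $n^{1/2}$, and we have proved the upper bound $n^{9/10}$. Extensions of Theorem 2 to real data and to non-Gaussian speckle are also left open.
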